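# Minimax Optimal Estimation of Stability with Many Criteria and Structured Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the smallest Kullback–Leibler perturbation of its environment that makes its expected cost unacceptable. Namkoong, Ma and Glynn determined how well it can be estimated for one cost and unrestricted shifts, and left open the cases of several criteria and of structured shifts. We determine the minimax sample complexity when a shift must push $r$ criteria past their thresholds while holding $d-r$ further moments fixed. For accuracy $\epsilon$ and $d$ polynomial in $1/\epsilon$, it is $\epsilon^{-1/\gamma}+r\epsilon^{-1/(2\gamma)}+d$ up to logarithmic factors, where $n^{-\gamma}$ is the rate for a single cost. Thus $n$ observations support nearly $n$ structural constraints, but only about $\sqrt n$ criteria, at the one-dimensional rate. The result includes the regime in which the likelihood ratio of the worst shift has infinite variance. The plug-in estimator is suboptimal, and we construct an optimal estimator that runs in polynomial time.

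## 1 Introduction

Policies and prediction models are validated in one environment and used in another. Namkoong, Ma and Glynn [15] measure exposure to this mismatch by *stability*: the least Kullback–Leibler (KL) divergence from the data-generating distribution at which expected cost reaches a threshold. For a scalar cost with exponential tails, they showed that the minimax error from $n$ observations is $n^{-\gamma}$ up to logarithms, where

$$\gamma=\min\{1/2,\ 1-\bar\lambda/\sigma\}.\tag{1}$$

Here $\sigma$ is the decay rate of the tail, and $\bar\lambda<\sigma$ bounds the exponential tilt that produces the worst shift. When $\bar\lambda>\sigma/2$, the likelihood ratio of that shift can have infinite variance.

Their paper closes with two problems. Systems are judged on several correlated criteria, and allowing every shift is often too conservative. For example, a hospital may ask how large a change would make both waiting times and readmissions unacceptable while its case mix, described by hundreds of covariate means, stays the same.

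Both problems lead to one functional. For a random vector $R\sim P$ in $\mathbb R^d$, a vector $y\in\mathbb R^d$ and $0\le r\le d$, let

$$I_y(P)=\inf_Q\big\{D_{\rm kl}(Q\|P):\ \mathbb E_QR_j\ge y_j\ (j\le r),\quad \mathbb E_QR_j=y_j\ (j>r)\big\}.\tag{2}$$

The first $r$ coordinates are the criteria. The others are features whose means the shift must respect. The case $r=d=1$ is that of [15].

**Main contributions.** Let $N(\epsilon;r,d)$ be the number of observations needed to estimate (2) within $\epsilon$, uniformly over a multivariate version of the class in [15]. For $d$ polynomial in $1/\epsilon$, we prove

$$N(\epsilon;r,d)\ \asymp\ \epsilon^{-1/\gamma}+r\,\epsilon^{-1/(2\gamma)}+d,\tag{3}$$

where $\asymp$ hides logarithmic factors. Whenever $d\le n/\log^Cn$, the minimax error is

$$\mathfrak M_n\ \asymp\ n^{-\gamma}+(r/n)^{2\gamma}.\tag{4}$$

This has three consequences.

1. Structural constraints do not affect the rate until there are nearly $n$ of them. In contrast, the plug-in estimator can have error of order $d/n$.
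2. Criteria begin to affect the rate at $r\approx\sqrt n$, whatever the tails. When $\gamma<1/2$, their cost is polynomially larger than the $r/n$ suggested by counting parameters.
3. Once $d-r\ge n\log^3n$, no estimator converges at a polynomial rate.

The same complexity holds when the feature means to be preserved are unknown. We also treat the covariate shifts used in the healthcare study of [15]. There the cost is an unobserved conditional risk, and for a linear risk model with $d$ features the complexity is $\epsilon^{-1/\gamma}+d$.

**Related work.** The scalar stability measure originates in [1, 12], and [7] develops a related notion for statistical parameters. The papers [14, 19] evaluate worst-case performance under structured shifts by estimating nuisance functions. Empirical rate functions are studied in fixed dimension in [6, 17]. The dual of (2) also underlies exponential tilting and entropy balancing [8, 9].

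The closest upper bounds concern high-order bias reduction: Robins et al. [16], Koltchinskii and Li [10], and Chang and Kuchibhotla [4]. We take from this literature the idea of expanding around a pilot estimate and estimating the terms from independent batches. Its theory requires a smooth functional and finite variance, which corresponds here to $r=0$ and $\bar\lambda<\sigma/2$. Our contribution is the rate when either or both requirements fail. The truncation we use is related to the hyperbolic truncations in [16], but acts on likelihood ratios rather than frequencies. Tree expansions of implicit functions are classical [2].

Our lower bound in $r$ applies the moment-matching method of [3, 13] inside a rare tail component. Our lower bound in $d$ has the form obtained by Kong and Valiant [11] for unexplained variance in linear regression; see also [21]. As stated, their bound contains an unspecified function of $\epsilon$. Since $\epsilon$ is polynomially small in (3), we need explicit dependence on it, and we give a self-contained construction that provides this.

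## 2 Stability

Write $X=R-y$, $M(\lambda)=\mathbb E_Pe^{\langle\lambda,X\rangle}$ and $\mathcal C=\mathbb R_+^r\times\mathbb R^{d-r}$. We identify $P$ with the law of $X$ and write $I(P)$ for (2). The Euclidean norm is $|\cdot|$, and $x_-=\max(-x,0)$ coordinatewise.

**Dual reformulation.** The following is classical. Appendix A gives the proof.

**Lemma 1.** *If $M$ attains its minimum over $\mathcal C$ at $\lambda^\star$ and is finite near $\lambda^\star$, then*
$$I(P)=-\log M(\lambda^\star),\tag{5}$$
*and the infimum in (2) is attained by $dQ^\star\propto e^{\langle\lambda^\star,X\rangle}dP$.*

**Example 1 (Gaussian distribution).** If $X\sim\mathsf N(\mu,\mathrm{Id})$, then $I(P)=\frac12\sum_{j\le r}(\mu_j)_-^2+\frac12\sum_{j>r}\mu_j^2$. The second derivative jumps wherever a criterion starts to bind.

**Example 2 (Conditional shifts).** Let the last $d-r$ coordinates of $R$ be features $Z$, with targets $\mathbb E_PZ$. The shift may then change the costs given $Z$, but must preserve the feature means. Part of $y$ is now unknown.

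**Example 3 (Covariate shifts).** We observe a scalar loss $U$ and features $Z\in\mathbb R^d$. Let $\langle\beta,Z\rangle$ be the best linear predictor of $U$, which equals the conditional risk when that risk is linear. Stability against shifts in $Z$ is
$$I^{\rm cov}_y(P)=\inf_Q\{D_{\rm kl}(Q\|P_Z):\mathbb E_Q\langle\beta,Z\rangle\ge y\}.$$

**Statistical estimation.** The estimator in [15] minimizes the empirical version of $M$. To see why this fails in high dimension, let $r=0$ and $X\sim\mathsf N(0,\mathrm{Id})$, so that $I(P)=0$. Given the sample mean $\bar X$, the projections of $X_i-\bar X$ on the direction of $\bar X$ form a centered standard normal sample. Take $\lambda=-s\bar X/|\bar X|$ and use $e^x\le1+x+x^2e^{|x|}$. With probability tending to one, the plug-in value is at least $s|\bar X|-Cs^2$ for all $s\in[0,1]$. Since $n|\bar X|^2\sim\chi^2_d$, its error is at least of order $\min\{1,d/n\}$.

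**Connections to large deviations theory.** For $r=0$, the functional (2) is the multivariate Cramér rate function at $y$. Our results therefore also give the minimax rate for estimating that function in growing dimension.

## 3 Convergence results

Fix $0<\bar\lambda<\sigma$, $K\ge1$, $m\ge0$ and $\kappa>0$. The positive constants $c,C,\epsilon_0$ depend only on these parameters, and $c,C$ may change between occurrences.

**Definition 1.** $\mathcal P_{r,d}$ is the class of laws of $X$ such that:

1. $M(\lambda)\le K(1-|\lambda|/\sigma)^{-m}$ for $|\lambda|<\sigma$;
2. $\mathbb E XX^\top\succeq\kappa\,\mathrm{Id}$;
3. $M$ has a minimizer $\lambda^\star$ over $\mathcal C$ with $|\lambda^\star|\le\bar\lambda$.

Condition 1 permits Gamma-like tails in every direction. Condition 2 excludes nearly redundant constraints. We assume no independence or sparsity. The Gamma-like class of [15] is contained in $\mathcal P_{1,1}$, with $m=1$, $K=e^{\sigma y}$ and $\kappa=(y-1/\sigma)^2$.

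Let $N(\epsilon;r,d)$ be the least $n\ge1$ for which some possibly randomized estimator satisfies
$$\sup_{P\in\mathcal P_{r,d}}\mathbb P\big(|\widehat I_n-I(P)|>\epsilon\big)\le1/4.$$
Set $\mathfrak M_n=\inf\{\epsilon:N(\epsilon;r,d)\le n\}$.

**Theorem 1.** *For all $\epsilon\le\epsilon_0$ and $0\le r\le d$,*
$$N(\epsilon;r,d)\le\log^C(d/\epsilon)\,\big(\epsilon^{-1/\gamma}+r\epsilon^{-1/(2\gamma)}+d\big).$$
*The estimator uses a number of elementary matrix operations and convex projections that is polynomial in $d/\epsilon$.*

The proof is in Appendix B. We first locate $\lambda^\star$ to inverse polylogarithmic accuracy. We then eliminate the equality multipliers by a series indexed by trees, in which each vertex uses its own batch of data. Finally, we optimize over the $r$ remaining multipliers by gradient descent.

The main difficulty is the tails. Truncating each weight $e^{\langle\lambda,X\rangle}$ mildly enough to have bias $n^{-\gamma}$ can leave noise of order $\sqrt d\,n^{-\gamma}$ in the gradient. This exceeds one when $d>n^{2\gamma}$. We instead truncate the *product* of the weights in each tree. The variance then pays for the heavy tail only once, and each further random vertex contributes a factor of about $d/n$.

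The method covers both kinds of structured shift in Section 2.

**Corollary 1.** *Suppose we observe copies of $(R,Y)$, and $y=\mathbb E_PY$ is unknown. If the law of $R-y$ is in $\mathcal P_{r,d}$ and $Y-y$ satisfies Condition 1, the bound of Theorem 1 still holds.*

**Definition 2.** In Example 3, let $y$ be known, with $|y|\le K$. The class $\mathcal P_d^{\rm cov}$ consists of the laws such that:

1. $U$ satisfies Condition 1, and $Z$ satisfies Conditions 1 and 2, of Definition 1;
2. $|\beta|\ge\kappa$;
3. $a\mapsto\mathbb Ee^{a(\langle\beta,Z\rangle-y)}$ has a minimizer $a^\star$ over $\mathbb R_+$ with $a^\star|\beta|\le\bar\lambda$.

Let $N^{\rm cov}(\epsilon;d)$ be the sample complexity of estimating $I_y^{\rm cov}$ over this class, maximized over $y$.

**Theorem 2.** *For $\epsilon\le\epsilon_0$, $\ N^{\rm cov}(\epsilon;d)\le\log^C(d/\epsilon)\,(\epsilon^{-1/\gamma}+d)$.*

## 4 Fundamental hardness

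Each term in Theorem 1 is necessary. In this section we assume $K\ge2e^{2\sigma^2+\sigma}$ and $\kappa\le1/2$, so that the classes contain perturbations of a standard Gaussian. We also assume $\epsilon\le\epsilon_0$. The proofs are in Appendix C.

**Theorem 3.** *(i) $N(\epsilon;r,d)\ge c\epsilon^{-1/\gamma}$.*

*(ii) If $\log(r+2)\le\epsilon^{-1/13}$, then $N(\epsilon;r,d)\ge c\,r\,\big(\epsilon\log^{12}(r+2)\big)^{-1/(2\gamma)}$.*

To understand (ii) when $\gamma<1/2$, consider a rare regime of probability $r/n$. The worst shift can raise its probability to $(r/n)^\gamma$. The roughly $r$ observations from this regime cannot reveal which criteria it causes to bind. This uncertainty enters the stability quadratically, giving $(r/n)^{2\gamma}$.

**Theorem 4.** *If $q=d-r\ge1$, then*
$$N(\epsilon;r,d)\ge c\,q^{1-C/\log(1/\epsilon)}/\log^2(1/\epsilon).$$

The construction joins two coordinates by a chain of correlations along hidden directions. A sign at the end of a chain of length $k$ changes the stability by $e^{-O(k)}$. Each hidden direction reduces the visibility of that sign by a factor of about $\sqrt{nk/q}$.

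**Corollary 2.** $N^{\rm cov}(\epsilon;d)\ge c\epsilon^{-1/\gamma}+c\,d^{1-C/\log(1/\epsilon)}/\log^2(1/\epsilon)$.

If $d\le\epsilon^{-\zeta}$ for a fixed $\zeta$, then $d^{C/\log(1/\epsilon)}\le e^{C\zeta}$. The term $d$ in (3) therefore follows from Theorem 4 when $r\le d/2$, and from Theorem 3(ii) otherwise. This proves (3).

Solving Theorems 1 and 3 for $\epsilon$ gives (4); the side condition in Theorem 3(ii) holds at the relevant $\epsilon$ when $r\le n/\log^Cn$. Theorem 4 rules out any polynomial rate when $d-r\ge n\log^3n$. The lower bounds also apply to Corollary 1, since $Y$ may be constant.

## 5 Discussion

Restricting shifts by moment constraints makes stability less conservative, and (4) shows that this costs only logarithmic factors until the number of constraints approaches the sample size. Adding criteria is more expensive, because the data must determine which ones bind.

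Several limitations remain. We have not optimized the logarithmic factors or tested the estimator numerically. The estimator uses the parameters of the class, and the proofs rely on Condition 2. Theorem 2 concerns a linear model for the conditional risk, so the approximation error of that model must be assessed separately.

## Appendix A. Duality results

**Proof of Lemma 1.** Optimality gives $\partial_jM(\lambda^\star)\ge0$ for $j\le r$, $\partial_jM(\lambda^\star)=0$ for $j>r$, and $\langle\lambda^\star,\nabla M(\lambda^\star)\rangle=0$. Since $\mathbb E_{Q^\star}X=\nabla M(\lambda^\star)/M(\lambda^\star)$, the law $Q^\star$ is feasible and has divergence $-\log M(\lambda^\star)$. For any feasible $Q$, the Gibbs variational inequality gives
$$D_{\rm kl}(Q\|P)\ge\langle\lambda^\star,\mathbb E_QX\rangle-\log M(\lambda^\star)\ge-\log M(\lambda^\star).\qquad\square$$

The lower bounds use Gaussian mixtures. Write ${\rm kl}$ for the divergence between Bernoulli laws.

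**Lemma 2.** *Let $P=(1-\pi)\mathsf N(\mu_0,\Sigma_0)+\pi\mathsf N(\mu_1,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succ0$. For $\omega\in[0,1]$, let $\mu_\omega,\Sigma_\omega$ be the linear interpolations, and set*
$$\Phi(\lambda,\omega)={\rm kl}(\omega,\pi)-\langle\lambda,\mu_\omega\rangle-\tfrac12\lambda^\top\Sigma_\omega\lambda.$$
*Let $\omega^\star$ be the weight of the second component after tilting by $\lambda^\star$. Then $\lambda^\star$ maximizes $\Phi(\cdot,\omega^\star)$ over $\mathcal C$, and $I(P)=\min_\omega\max_{\lambda\in\mathcal C}\Phi(\lambda,\omega)$, with the minimum attained at $\omega^\star$.*

*Proof.* The function $M$ is finite and coercive, so $\lambda^\star$ exists. By the Gibbs formula, $\Phi(\lambda^\star,\cdot)$ has minimum $-\log M(\lambda^\star)$ at $\omega^\star$. Also $\nabla_\lambda\Phi(\lambda^\star,\omega^\star)=-\nabla\log M(\lambda^\star)$. By concavity in $\lambda$, the pair $(\lambda^\star,\omega^\star)$ is a saddle point. $\square$

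## Appendix B. Proof of convergence results

Set
$$L=\log(d/\epsilon),\qquad p=\min\{2,\sigma/\bar\lambda\}-1/L,\qquad\eta=L^{-A}.$$
The constant $A\ge3$ is chosen in Section B.3. Until then, $c$ and $C$ do not depend on $A$, whereas $C_A$ may. We choose $\epsilon_0$ last, so $L$ is as large as needed. In particular, $1+c\le p<2$.

Split $X=(X',X'')$ and $\lambda=(a,w)$ into their first $r$ and last $d-r$ coordinates. For a tensor $F$, let $\|F\|$ be the supremum of $|F[u_1,\dots,u_j]|$ over unit vectors.

### B.1 Preliminaries

**Lemma 3.** *On $\{|\operatorname{Re}\lambda|\le(\sigma+\bar\lambda)/2\}$, the function $M$ is holomorphic, and it and its first three derivatives are bounded by $C$. At real points of this set, $M\ge c$ and $\nabla^2M\succeq c\,\mathrm{Id}$. If $|\lambda|\le\bar\lambda+L^{-2}$ and $W=e^{\langle\lambda,X\rangle}$, then for $0\le j\le4L$ and unit vectors $u_i$,*
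$$\mathbb E\Big[(1+W^p)\prod_{i\le j}|\langle u_i,X\rangle|\Big]\le L^{C(j+1)}.\tag{6}$$

*Proof.* Use Hölder's inequality, Condition 1 and $|x|^j\le j!s^{-j}(e^{sx}+e^{-sx})$. For $|\lambda|\le\sigma-2s$, they give
$$\mathbb E\Big[e^{\langle\lambda,X\rangle}\prod_{i\le j}|\langle u_i,X\rangle|\Big]\le2K(\sigma/s)^mj!\,s^{-j}.$$
Taking $s$ constant gives the derivative bounds. Taking $s=\bar\lambda/(4L)$ gives (6), because there $p|\lambda|\le\sigma-\bar\lambda/(2L)$. The lower bounds follow from Cauchy–Schwarz: $1\le M(\lambda)M(-\lambda)$, and $\kappa^2\le\nabla^2M(\lambda)[u,u]\,\nabla^2M(-\lambda)[u,u]$ for unit $u$. $\square$

The next bound is standard for inexact gradient methods; compare [18].

**Lemma 4.** *Let $c_0\mathrm{Id}\preceq\nabla^2\Phi\preceq C_0\mathrm{Id}$ on a compact convex set $\mathcal A$, on which $\Phi$ has minimum $\Phi^\star$. For $x\in\mathcal A$ and any vector $e$, let $x^+$ be the projection of $x-(\nabla\Phi(x)+e)/(2C_0)$ onto $\mathcal A$. Then*
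$$\Phi(x^+)-\Phi^\star\le\Big(1-\frac{c_0}{3C_0}\Big)(\Phi(x)-\Phi^\star)+\frac{|e|^2}{C_0}.$$

*Proof.* The point $x^+$ minimizes $\langle\nabla\Phi(x)+e,z-x\rangle+C_0|z-x|^2$ over $z\in\mathcal A$. Use smoothness, and apply $|\langle e,v\rangle|\le|e|^2/(2C_0)+C_0|v|^2/2$ twice. For every $z\in\mathcal A$, this gives
$$\Phi(x^+)\le\Phi(x)+\langle\nabla\Phi(x),z-x\rangle+\tfrac32C_0|z-x|^2+|e|^2/C_0.$$
Take $z=x+\frac{c_0}{3C_0}(x^\star-x)$, where $x^\star$ is the minimizer, and apply strong convexity. $\square$

**Lemma 5.** *From $dL^{C_A}$ observations one can compute $\hat\lambda=(\hat a,\hat w)\in\mathcal C$ with $|\hat\lambda|\le\bar\lambda$, and a symmetric matrix $\hat H$, such that with probability at least $0.95$,*
$$|\hat\lambda-\lambda^\star|\le\eta,\qquad\|\hat H-\nabla^2_{ww}M(\hat\lambda)\|\le\eta.\tag{7}$$

*Proof.* For $|\lambda|\le\bar\lambda$, estimate $\nabla M(\lambda)$ by averaging $\min(W,t)X$ over $n_0$ observations. By (6), the bias has norm at most $L^Ct^{1-p}$. The total variance is at most $Cdt^2/n_0$. Choosing $t$, and then $n_0/d$, as large powers of $L$ makes the mean squared error at most $\eta^3$.

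Run $\lceil L\rceil$ steps of Lemma 4 on $\mathcal C\cap\{|\lambda|\le\bar\lambda\}$, using fresh data at each step. By strong convexity, $\mathbb E|\hat\lambda-\lambda^\star|^2\le C\eta^3$. Markov's inequality gives the first part of (7).

With $W$ evaluated at $\hat\lambda$, let $\hat H$ be a fresh average of
$$\min(W,t)\,1\{|X|^2\le t^4d\}\,X''X''^\top.$$
By (6), Cauchy–Schwarz and $\mathbb E|X|^2\le Cd$, its bias has norm at most $L^Ct^{1-p}+C/t$.

Matrix Bernstein [20, Theorem 1.4] implies the following. For i.i.d. positive semidefinite matrices of size at most $d$, with norm at most $b$ and mean of norm at most $C$, an average of $n_0$ terms deviates from its mean by more than $\eta/2$ with probability at most $2d\exp(-cn_0\eta^2/b)$. Here $b=t^5d$, so powers of $L$ again suffice for $t$ and $n_0/d$. $\square$

### B.2 Tree expansions

Suppose each vertex $v$ of a graph $T$ carries a tensor $F_v$ of order $\deg v$. Write $\langle T;F\rangle$ for the scalar obtained by contracting along all edges.

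Let $\mathcal T_j$ be the set of rooted trees with $j$ edges and ordered children, so that $|\mathcal T_j|\le4^j$. Let $T!=\prod_v(\text{number of children of }v)!$.

**Lemma 6.** *Let $f$, $g$ and $z(t)$ be holomorphic near zero, with $z(t)=-t\nabla f(z(t))$. The coefficient of $t^j$ in $g(z(t))$ is*
$$(-1)^j\sum_{T\in\mathcal T_j}\langle T;F\rangle/T!,$$
*where $F_v=\nabla^{\deg v}g(0)$ at the root and $F_v=\nabla^{\deg v}f(0)$ elsewhere.*

*Proof.* Taylor expansion gives
$$g(z)=\sum_{i\ge0}\frac{\nabla^ig(0)[z,\dots,z]}{i!},\qquad z=-t\sum_{i\ge0}\frac{\nabla^{i+1}f(0)[\,\cdot\,,z,\dots,z]}{i!}.$$
Substitute the second identity into the first repeatedly. Each substitution creates one vertex with $i$ ordered children and contributes a factor $-t/i!$. $\square$

**Lemma 7.** *Let $T$ be a tree carrying independent tensors $\hat F_v$ in dimension at most $d$. Suppose $\hat F_v$ averages $n_0$ i.i.d. copies of $F_v$, where $\|\mathbb EF_v\|\le a_v$ and $\operatorname{Var}F_v[u_1,\dots,u_{\deg v}]\le b_v^2$ for all unit vectors. Then $|\mathbb E\langle T;\hat F\rangle|\le\prod_va_v$, and*
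$$\operatorname{Var}\langle T;\hat F\rangle\le\sum_{S\ne\emptyset}\frac{d^{|S|-1}}{n_0^{|S|}}\prod_{v\in S}b_v^2\prod_{v\notin S}a_v^2,\tag{8}$$
*where $S$ ranges over sets of vertices.*

*Proof.* Removing leaves one at a time bounds any contraction on a tree by the product of the tensor norms. This proves the first claim.

Write each $\hat F_v$ as its mean plus a centered tensor, and expand. The terms are indexed by the set $S$ of centered factors and are orthogonal. The second moment of the term for $S\neq\emptyset$ is a contraction on two copies of $T$ glued at the vertices of $S$. Each glued vertex carries a covariance tensor, whose norm is at most $b_v^2/n_0$ by Cauchy–Schwarz.

If $T$ has $j$ edges, the glued graph is connected and has $2j$ edges and $2j+2-|S|$ vertices. Hence exactly $|S|-1$ edges lie outside a spanning tree. Fix the coordinate indices on those edges, which does not increase any tensor norm. Apply the tree bound and sum over the at most $d^{|S|-1}$ choices. $\square$

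### B.3 Eliminating the equality multipliers

Condition on a pilot satisfying (7). The eigenvalues of $\hat H$ then lie in $[c,C]$. For $|a-\hat a|<2\eta$, put
$$W=e^{\langle(a,\hat w),X\rangle},\qquad\tilde X=\hat H^{-1/2}X'',\qquad f(z)=\mathbb E[We^{z^\top\tilde X}]-\tfrac12z^\top z.$$
Since $\nabla_wM(\lambda^\star)=0$, Lemma 3 and (7) give, for complex $|z|\le c$,
$$|\nabla f(0)|\le C_1\eta,\qquad\|\nabla^2f(z)\|\le C(\eta+|z|).\tag{9}$$

For complex $|t|<4$, the map $z\mapsto-t\nabla f(z)$ therefore sends the ball $|z|\le8C_1\eta$ into itself with Lipschitz constant at most $1/2$. Its fixed point $z(t)$ is a uniform limit of iterates, so it is holomorphic in $t$ and real for real $t$.

At $t=1$, the fixed point equation says that $\nabla_wM(a,\hat w+\hat H^{-1/2}z(1))=0$. By convexity, this point attains
$$\Psi(a)=\min_wM(a,w).$$
The implicit function theorem shows that $\Psi$ is smooth. Its Hessian is a Schur complement of $\nabla^2M$, and so has eigenvalues in $[c,C]$. The set $\mathcal A=\{a\ge0:|a-\hat a|\le\eta\}$ contains the first block of $\lambda^\star$, so $\min_{\mathcal A}\Psi=M(\lambda^\star)$.

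Let $\phi=1$, or $\phi=\langle u,X'\rangle$ with $|u|=1$, and define
$$g(z)=\mathbb E[\phi We^{z^\top\tilde X}],\qquad\theta_\phi=g(z(1)).$$
Then $\theta_\phi$ equals $\Psi(a)$ in the first case and $\langle u,\nabla\Psi(a)\rangle$ in the second.

**Proposition 1.** *For a suitable constant $A$, the following holds. Let $a\in\mathcal A$, $\Delta\in[\epsilon,1]$ and $n_0\ge dL^{C_A}$. There is a statistic $\hat\theta_\phi$, linear in $\phi$ and based on $(\lceil L\rceil+1)n_0$ fresh observations, such that*
$$|\mathbb E\hat\theta_\phi-\theta_\phi|\le L^C\Delta,\qquad\operatorname{Var}\hat\theta_\phi\le L^{C_A}\Delta^{2-1/\gamma}/n_0.$$

*Proof.* Let $k=\lceil L\rceil$. Since $|g(z(t))|\le C$ on $|t|\le3$, the Taylor terms of order above $k$ contribute at most $C3^{-k}\le C\epsilon$ at $t=1$. We estimate the remaining terms using Lemma 6. If $r=d$, only the one-vertex tree contributes.

**Splitting by the size of the weight.** Put $\tau=\eta^{-1/(p-1)}$. Define the *level* of an observation to be $\lceil\log_+(W/\tau)\rceil$. For a vertex $v$ and an integer $\ell\ge0$, let
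$$F_{v,\ell}=\phi_v\,W\,1\{\text{level}=\ell\}\,\tilde X^{\otimes\deg v},$$
where $\phi_v=\phi$ at the root and $\phi_v=1$ elsewhere. At a non-root vertex of degree two, subtract $\mathrm{Id}$ from $F_{v,0}$. Then $\sum_\ell\mathbb EF_{v,\ell}$ is the tensor required by Lemma 6.

Set $\eta_v=\eta$ at non-root vertices of degree at most two, and $\eta_v=1$ elsewhere. There is a number $B=L^C$, with $C$ independent of $A$, such that for unit arguments
$$\|\mathbb EF_{v,\ell}\|\le B^{\deg v+1}\eta_ve^{-(p-1)\ell},\qquad\operatorname{Var}F_{v,\ell}[u_1,\dots]\le B^{2(\deg v+1)}\tau e^{(2-p)\ell}.\tag{10}$$

To verify (10), note that on level $\ell\ge1$ we have $W\le\eta e^{-(p-1)(\ell-1)}W^p$, so (6) gives the mean bound. For $\ell=0$ and $\eta_v=1$, use $W\le1+W^p$. For $\ell=0$ and $\eta_v=\eta$, subtract the higher levels from the total, whose norm is at most $C\eta$ by (9). The variance bound follows from (6) and the inequality $W^2\le\tau e^{(2-p)\ell}W^p$ on level $\ell$.

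A rooted tree with $j$ edges has $j$ non-root vertices, and at most $j/2$ of them have two or more children. Therefore
$$\prod_v\eta_v\le\eta^{j/2},\qquad\sum_v(\deg v+1)=3j+1.\tag{11}$$

**The statistic.** Form $k+1$ batches of size $n_0$. In each tree, assign different batches to different vertices, and let $\hat F_{v,\ell}$ be the corresponding average. With $h=\lceil\log(1/\Delta)/(p-1)\rceil\le CL$, define
$$\hat\theta_\phi=\sum_{j=0}^k\sum_{T\in\mathcal T_j}\frac{(-1)^j}{T!}\sum_{(\ell_v):\ \sum_v\ell_v\le h}\big\langle T;(\hat F_{v,\ell_v})_v\big\rangle.\tag{12}$$

**Bounding the bias.** For a tree with $j$ edges,
$$\sum_{\sum_v\ell_v>h}e^{-(p-1)\sum_v\ell_v}\le e^{-(p-1-1/L)h}\Big(\sum_{\ell\ge0}e^{-\ell/L}\Big)^{j+1}\le C\Delta(2L)^{j+1}.$$
By Lemma 7, (10) and (11), the omitted levels contribute at most
$$C\Delta LB\sum_j(8LB^3\eta^{1/2})^j.\tag{13}$$

**Bounding the variance.** Assume $n_0\ge d\tau/\eta^2$. Fix a tree with $j$ edges and a level vector occurring in (12). Each summand of (8) is at most
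$$\frac{\tau e^{(2-p)h}}{n_0}B^{6j+2}\Big(\frac{d\tau}{n_0}\Big)^{|S|-1}\prod_{v\notin S}\eta_v^2\ \le\ \frac{\tau e^{(2-p)h}}{n_0\eta^2}B^{6j+2}\eta^j.$$
The factor $e^{(2-p)h}$ occurs only once, because the *sum* of the levels is at most $h$.

There are at most $2^{j+1}$ sets $S$, $(h+1)^{j+1}$ level vectors and $4^j$ trees. By Minkowski's inequality, the standard deviation of (12) is at most
$$\Big(\frac{\tau e^{(2-p)h}}{n_0\eta^2}\Big)^{1/2}CLB\sum_j(CLB^3\eta^{1/2})^j.\tag{14}$$

Now fix $A$ so that the ratios in (13) and (14) are at most $1/2$. Finally, $(2-p)/(p-1)=1/\gamma-2+O(1/L)$ and $\log(1/\Delta)\le L$. Hence $e^{(2-p)h}\le C\Delta^{2-1/\gamma}$, which proves the proposition. $\square$

### B.4 Proof of Theorem 1

Compute the pilot, condition on (7), and take
$$n_0=L^C\big(\epsilon^{-1/\gamma}+r\epsilon^{-1/(2\gamma)}+d\big).$$

Apply Proposition 1 with $\Delta=\sqrt\epsilon$ to the $r$ coordinates of $X'$. By linearity in $\phi$, the bias *vector* has norm at most $L^C\sqrt\epsilon$. The resulting estimate of $\nabla\Psi(a)$ has mean squared error at most
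$$L^C\big(\epsilon+r\epsilon^{1-1/(2\gamma)}/n_0\big)\le L^C\epsilon.$$
After $CL$ steps of Lemma 4 on $\mathcal A$, each with fresh data, we obtain $\tilde a$ with $\mathbb E[\Psi(\tilde a)-M(\lambda^\star)]\le L^C\epsilon$. This step is omitted if $r=0$.

Apply Proposition 1 once more at $\tilde a$, with $\phi=1$ and $\Delta=\epsilon$. The result satisfies $\mathbb E|\hat\theta_1-M(\lambda^\star)|\le L^C\epsilon$. Let $c$ be the lower bound on $M$ in Lemma 3, and output $\widehat I=-\log\max(\hat\theta_1,c)$.

By Markov's inequality and Lemma 5, $|\widehat I-I(P)|\le L^C\epsilon$ with probability at least $0.9$. Running the procedure with $\epsilon L^{-C'}$ in place of $\epsilon$, for a large constant $C'$, gives the stated bound.

For the computation, there are at most $4^{k+1}\le(d/\epsilon)^C$ trees. Each empirical tensor is a sum of $n_0$ rank-one terms, possibly minus the identity. The inner sum in (12) can therefore be evaluated from the leaves upward, storing one vector for each subtree and each total level at most $h$. $\square$

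### B.5 Proof of Corollary 1

The procedure estimates derivatives or values at no more than $CL$ points $\lambda$. At each such point, first compute the mean $\bar Y$ of $L^C(\epsilon^{-2}+d)$ fresh observations. By Chebyshev's inequality, with probability at least $0.95$ all these means satisfy
$$|\bar Y-y|\le\eta^3,\qquad|\langle\lambda,\bar Y-y\rangle|\le\epsilon\eta^3.$$
For the analysis, replace $\bar Y$ by $y$ whenever a bound fails. This changes the run with probability at most $0.05$.

In the pilot, use $R-\bar Y$ for $X$. This changes the target gradients and Hessian by $O(\eta^3)$.

In (12), use the weight $e^{\langle\lambda,R-\bar Y\rangle}=\chi W$, where $\chi=1+O(\epsilon\eta^3)$. Replace each remaining factor $X$ by $R-Y^{(i)}$, using a separate independent copy $Y^{(i)}$ for every factor. Given $R$, these factors are independent with mean $X$. By Hölder's inequality, their products satisfy (6) with a larger constant.

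Conditional on $\bar Y$, Proposition 1 therefore applies with $\chi M$ in place of $M$. This leaves $z(1)$ unchanged and multiplies $\theta_\phi$ by $\chi$, which adds an error $O(\epsilon)$. Since $\epsilon^{-2}\le\epsilon^{-1/\gamma}$, the sample size grows only by a power of $L$. $\square$

### B.6 Proof of Theorem 2

The assumptions give $|\beta|\le C$. Apply the proof of Lemma 5 to the least squares risk on a ball of radius $C$, where sample gradients have total variance at most $Cd$. With $dL^C$ observations, we obtain $|\hat\beta-\beta|\le\eta$ and $\|\hat H-\mathbb EZZ^\top\|\le\eta$ with probability at least $0.95$.

Consider the nonnegative multiples $a$ of $\epsilon$ that satisfy $a(|\hat\beta|-\eta)\le\bar\lambda$. This grid has at most $C/\epsilon$ points and contains $\epsilon\lfloor a^\star/\epsilon\rfloor$. Its points satisfy $a\le C$ and $a|\hat\beta|\le\bar\lambda+L^{-2}$. For each of them, set $\tilde Z=\hat H^{-1/2}Z$, $W=e^{a\langle\hat\beta,Z\rangle}$, and
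$$f(z)=\tfrac12\mathbb E\big(U-\langle\hat\beta,Z\rangle-z^\top\tilde Z\big)^2-\tfrac12z^\top z,\qquad g(z)=\mathbb E[We^{az^\top\tilde Z}].$$
Then (9) holds and $g(z(1))=\mathbb Ee^{a\langle\beta,Z\rangle}$.

In (12), split the root tensor $W(a\tilde Z)^{\otimes\deg v}$ by levels as before. At level zero, non-root vertices of degrees one and two carry $-(U-\langle\hat\beta,Z\rangle)\tilde Z$ and $\tilde Z^{\otimes2}-\mathrm{Id}$, respectively. All other non-root tensors are zero. These tensors satisfy (10), so the proof of Proposition 1 applies.

Take $\Delta=\epsilon$ and $n_0=L^C(\epsilon^{-1/\gamma}+d)$. Use the median of $CL$ independent repetitions, with the same data for every grid point. By a union bound, with probability at least $0.95$ we estimate $\mathbb Ee^{a(\langle\beta,Z\rangle-y)}$ within $L^C\epsilon$ on the whole grid. This function is $C$-Lipschitz on $[0,a^\star]$ and has minimum at least $c$. Minimize over the grid and conclude as in Section B.4. $\square$

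## Appendix C. Proof of fundamental hardness results

### C.1 Proof of Theorem 3

**Construction for $\bar\lambda\ge\sigma/2$.** For small $\pi$, put $x=\sigma^{-1}\log(1/\pi)$ and $\delta=\pi e^{\bar\lambda x}=\pi^\gamma$. Let $v$ be supported on coordinates $2,\dots,r$, with $|v|\le1$; take $v=0$ if $r\le1$. Define
$$P_v=(1-\pi)\mathsf N(-\bar\lambda e_1,\mathrm{Id})+\pi\,\mathsf N((x-\bar\lambda)e_1+v,\mathrm{Id}).$$
For $|\lambda|\le\sigma$, we have $M(\lambda)\le e^{3\sigma^2/2}(1+e^\sigma)\le K$. Condition 2 is immediate.

Write $\omega=\omega^\star$. Lemma 2 gives
$$\lambda^\star=(\bar\lambda-\omega x)_+e_1+\omega v_-,\qquad\frac{\omega}{1-\omega}=\frac{\pi}{1-\pi}\exp\big(\lambda_1^\star x-\omega|v_-|^2\big),$$
with the positive part omitted if $r=0$. Thus $\omega\le2\delta$. Since $\delta x^2\to0$ as $\pi\to0$, it follows that $\lambda_1^\star=\bar\lambda-\omega x>0$ and $\omega=(1+o(1))\delta$, uniformly in $v$. Hence $|\lambda^\star|\le\bar\lambda-\omega x+\omega\le\bar\lambda$, and $P_v\in\mathcal P_{r,d}$.

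In the minimization over $\omega$ in Lemma 2, the vector $v$ enters only through the term $\omega^2|v_-|^2/2$. Evaluating the objective for $v'$ at the minimizer for $v$ shows that
$$I(P_v)-I(P_{v'})\ge\tfrac14\delta^2\big(|v_-|^2-|v'_-|^2\big)\quad\text{whenever }|v_-|\ge|v'_-|.\tag{15}$$

**Construction for $\bar\lambda<\sigma/2$.** Here $\gamma=1/2$. For small $\delta$, take $P_v=\mathsf N(\delta v,\mathrm{Id})$. This law is in $\mathcal P_{r,d}$, and (15) holds by Example 1.

**Proof of (i).** Suppose two laws in the class have stabilities more than $2\epsilon$ apart. A successful estimator distinguishes them, so their $n$-fold products must have total variation distance at least $1/2$.

The law $P_*=\mathsf N(-\bar\lambda e_1,\mathrm{Id})$ is in the class and has stability $\bar\lambda^2/2$. If $\bar\lambda\ge\sigma/2$, then under $P_0$,
$$M(\lambda^\star)=e^{(\lambda_1^\star)^2/2-\bar\lambda\lambda_1^\star}\,\frac{1-\pi}{1-\omega}\ge e^{-\bar\lambda^2/2}\,\frac{1-\pi}{1-\omega}.$$
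Thus $I(P_0)\le I(P_*)-\delta/2$. The product laws are within $n\pi$ in total variation. Taking $\delta=5\epsilon$ proves (i) in this case.

If $\bar\lambda<\sigma/2$, compare $P_*$ with its translate by $(5\epsilon/\bar\lambda)e_1$. The stabilities differ by more than $2\epsilon$, and the product laws are within $C\epsilon\sqrt n$.

**Proof of (ii).** For bounded $r$, the claim follows from (i). Assume that $r$ is large, and put $k=\lceil\log r\rceil$.

Let $E\le1$ be the error of best uniform approximation of $t_-^2$ on $[-1,1]$ by polynomials of degree at most $k$. Markov's polynomial inequality, $\|\psi'\|_\infty\le k^2\|\psi\|_\infty$, bounds the third derivative of the best approximant by $2k^6$. Taking the third difference at $-h,0,h,2h$ gives $h^2\le8E+2k^6h^3$. The choice $h=1/(4k^6)$ yields $E\ge k^{-12}/256$.

By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and whose integrals of $t_-^2$ differ by $2E$. Write $m_{i,j}$ for the $j$th moment of $\nu_i$. Expanding the Gaussian likelihood ratio in Hermite polynomials gives
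$$\mathrm{TV}\big(\nu_0*\mathsf N(0,1),\ \nu_1*\mathsf N(0,1)\big)\le\frac12\Big(\sum_{j>k}\frac{(m_{0,j}-m_{1,j})^2}{j!}\Big)^{1/2}\le(k!)^{-1/2}.$$

Let $v_j=\xi_j/\sqrt r$ for $2\le j\le r$, where the $\xi_j$ are i.i.d. from $\nu_0$ or from $\nu_1$. Under these two priors, the means of $|v_-|^2$ differ by at least $ck^{-12}$, and the variances are at most $1/r$.

Choose $\delta^2=Ck^{12}\epsilon$, which is small by the hypothesis on $r$. By (15) and Chebyshev's inequality, the two priors place $I(P_v)$, each with probability at least $0.99$, in two half-lines at distance $3\epsilon$.

Suppose that $n\le r\delta^{-1/\gamma}/100$. Up to total variation error $0.01$, the sample can be generated from one draw of $\mathsf N(\sqrt r\,v,\mathrm{Id})$:

- In the first construction, at most $r$ observations come from the rare component with probability at least $0.99$, and the mean of $r$ such observations is sufficient.
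- In the second, the sample mean is sufficient and $\sqrt n\,\delta\le\sqrt r$.

The two mixtures of sample laws are therefore within $0.02+r(k!)^{-1/2}\le0.1$ in total variation. A successful estimator would give a test between them whose error probabilities sum to at most $0.52$, which is impossible. Hence $N>r\delta^{-1/\gamma}/100$. $\square$

### C.2 A chain of hidden correlations

Let $\alpha=1/200$. Split a vector into blocks $x_0,\dots,x_{k+1}$, where the two end blocks are scalars and the others lie in $\mathbb R^D$. The parameters are a sign $s\in\{\pm1\}$ and
$$u\in\mathcal U=\{(u_1,\dots,u_k):u_i\in\mathbb R^D,\ 1/2\le|u_i|\le2\}.$$
Set $u_0=1$ and $u_{k+1}=s$. For $e\in\{0,1\}$, let $G_e=\mathsf N(0,\Sigma_e)$ have density proportional to
$$\exp\Big(-\tfrac12|x|^2+\alpha\sum_{\substack{0\le i\le k\\ i\equiv e\ (\mathrm{mod}\ 2)}}\langle u_i,x_i\rangle\langle u_{i+1},x_{i+1}\rangle\Big).$$

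Let $\hat u_i$ be the unit vector along $u_i$ in block $i$, and put $\rho_i=\alpha|u_i||u_{i+1}|\in[\alpha/4,4\alpha]$. Links of equal parity are disjoint. On the plane spanned by $\hat u_i$ and $\hat u_{i+1}$, with $i\equiv e$, the covariance $\Sigma_e$ is
$$\frac1{1-\rho_i^2}\begin{pmatrix}1&\rho_i\\\rho_i&1\end{pmatrix}.$$
It is the identity on the orthogonal complement of these planes. In particular, its eigenvalues lie in $[1/2,2]$.

**Lemma 8.** *For $n\le D$, there is a prior on $\mathcal U$ such that the two mixtures of $G_0^{\otimes n}\otimes G_1^{\otimes n}$ corresponding to $s=\pm1$ are within $Cke^{-cn}+n(n/D)^{k/2}$ in total variation.*

*Proof.* Let $A_i$ be the data matrix of block $i$ in the sample of parity $i$. Let $B_i$ be the data matrix of that block in the other sample. Given the parameters, $A_i$ and $B_i$ are independent. The likelihood relative to standard Gaussian data is
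$$\nu(u)\exp\Big(\alpha\sum_{i=0}^k\langle A_iu_i,B_{i+1}u_{i+1}\rangle\Big),\qquad\nu(u)=\prod_{i=0}^k(1-\rho_i^2)^{n/2}.$$

Choose the prior density proportional to $\nu(u)^{-1}e^{-D|u|^2/2}$ on $\mathcal U$. It cancels the normalizing factor. Up to a constant independent of $s$, the marginal likelihood is
$$p_s=\int_{\mathcal U}\exp\Big(-\tfrac D2u^\top(\mathrm{Id}-\Gamma)u+\langle h+sh',u\rangle\Big)\,du.\tag{16}$$
Here $\Gamma$ is symmetric, and its only nonzero blocks are $\Gamma_{i,i+1}=\alpha A_i^\top B_{i+1}/D$ and their transposes. The vectors $h=\alpha B_1^\top A_0$ and $h'=\alpha A_k^\top B_{k+1}$ lie in blocks $1$ and $k$.

**A typical event.** Let $\mathcal E$ be the event that $|A_0|,|B_{k+1}|\le5\sqrt n$ and, for $1\le i\le k$,
$$\|A_i\|,\|B_i\|\le5\sqrt D,\qquad\|B_iA_i^\top\|\le25\sqrt{nD}.$$
A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [5, Theorem II.13]. Apply this with $t=\sqrt n$. For the product, condition on $A_i$, which has rank at most $n$, so that only an $n\times n$ Gaussian matrix enters. We obtain $\mathbb P(\mathcal E^c)\le(3k+2)e^{-n/2}$ for all parameters.

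**Removing the restriction to $\mathcal U$.** On $\mathcal E$, we have $\|\Gamma\|\le50\alpha=1/4$. The integrand in (16) is thus proportional to a Gaussian density. Its mean has norm at most $1/3$, and its covariance eigenvalues lie in $[4/(5D),4/(3D)]$. By $\chi^2$ concentration, each centered block has norm in $[0.84,1.22]$ except with probability $2e^{-cD}$. Hence $\mathcal U$ has Gaussian mass at least $1-2ke^{-cD}$.

**Comparing the Gaussian integrals.** The logarithm of the ratio of the two unrestricted integrals is
$$\frac2Dh^\top(\mathrm{Id}-\Gamma)^{-1}h'=\frac2D\sum_{j\ge0}h^\top\Gamma^jh'.$$
The $j$th term is a sum over at most $2^j$ nearest-neighbor walks from $1$ to $k$. Extend each walk by an initial step from $0$ and a final step to $k+1$.

Each of its $j+1$ visits to an interior block $i$ contributes one matrix factor. The factor is $A_iA_i^\top$ or $B_iB_i^\top$ if the walk turns back. It is $B_iA_i^\top$ or its transpose if the walk passes through. Every walk passes through each of the $k$ blocks at least once. The absolute log ratio is therefore at most
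$$2\cdot25n\,(n/D)^{k/2}\sum_{j\ge0}2^j\alpha^{j+2}25^{j+1}\le n(n/D)^{k/2}.$$

Thus $1-p_-/p_+\le n(n/D)^{k/2}+2ke^{-cD}$ on $\mathcal E$. The lemma follows from $\mathrm{TV}=\mathbb E_+(1-p_-/p_+)_+$. $\square$

**Lemma 9.** *Fix $c_1\in(0,1)$, let $\epsilon$ be small, and let $k$ be the largest odd integer with $c_1^k\ge10\epsilon$. Suppose that $\Theta(s,u)\in[0,1]$, and that $\Theta(+,u)-\Theta(-,u)$ has constant sign and magnitude at least $c_1^k$ on $\mathcal U$. Estimating $\Theta$ within $\epsilon$ with probability $3/4$ requires at least $cD^{1-2/k}/\log(1/\epsilon)$ draws from $(G_0+G_1)/2$.*

*Proof.* Suppose $N\ge1$ draws suffice. Take the median of $C\log(1/\epsilon)$ repetitions and clip it to $[0,1]$. This gives expected error at most $2\epsilon$ from $n=CN\log(1/\epsilon)$ draws, which can be simulated from $n$ draws of each component. The two mixtures in Lemma 8 must therefore be at distance at least $6\epsilon$.

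For large $C$, the exponential term in that lemma is at most $\epsilon$. So either $n>D$, or $D(n/D)^{k/2}\ge\epsilon$. Since $\epsilon^{2/k}\ge c$, both cases give $n\ge cD^{1-2/k}$. $\square$

### C.3 Proof of Theorem 4

Let $e_0,e_{k+1}$ be the coordinate vectors of the end blocks. For a small constant $b>0$, put $\mu=-b(e_0+e_{k+1})$. Place the translate of $(G_0+G_1)/2$ by $\mu$ in the equality coordinates, and fill all unused coordinates with independent standard normals. Call this law $P_{s,u}$.

Conditions 1 and 2 follow from the eigenvalue bounds on $\Sigma_e$. By Lemma 2,
$$|\lambda^\star|=|\Sigma_{\omega^\star}^{-1}\mu|\le3b\le\min(\bar\lambda,1),$$
so $P_{s,u}\in\mathcal P_{r,d}$. Both numbers $\lambda^{\star\top}\Sigma_e\lambda^\star/2$ lie in $[0,1]$, which gives $\omega^\star\in[1/4,3/4]$. Hence
$$I(P_{s,u})=\min_{1/4\le\omega\le3/4}\big\{{\rm kl}(\omega,\tfrac12)+\tfrac12\mu^\top\Sigma_\omega^{-1}\mu\big\}.$$

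The span of $\hat u_0,\dots,\hat u_{k+1}$ is invariant under $\Sigma_\omega$. In this basis, $\Sigma_\omega$ is a tridiagonal matrix $J$ that does not depend on $s$, with $J_{i,i+1}\ge\alpha/16$. Since $\mu=-b(\hat u_0+s\hat u_{k+1})$, the sign enters the objective only through $sb^2(J^{-1})_{0,k+1}$. For odd $k$, the cofactor formula gives
$$(J^{-1})_{0,k+1}=\frac{\prod_{i=0}^kJ_{i,i+1}}{\det J}\ge\tfrac12(\alpha/32)^{k+1}.$$
Thus $I(P_{+,u})-I(P_{-,u})\ge c_1^k$ for a constant $c_1\in(0,1)$, and both stabilities lie in $[0,1]$.

Choose $k\asymp\log(1/\epsilon)$ as in Lemma 9. If $q\ge2k+2$, apply that lemma with $D=\lfloor(q-2)/k\rfloor\ge q/(2k)$. Otherwise the claimed bound is at most one. $\square$

### C.4 Proof of Corollary 2

For the first term, take $U=Z_1$ and $y=0$, and give $Z$ the laws used in Theorem 3(i) with $r=1$. Then $\beta=e_1$, and $I_y^{\rm cov}$ is the stability computed there.

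For the second term, draw $x$ from $(G_0+G_1)/2$. Let $Z=(x_0,\dots,x_k)$, padded with independent standard normals. Put $U=x_0+bx_{k+1}$ and $y=b$, for a small constant $b>0$. The law of $Z$ does not depend on $s$. We have $\beta=e_0+sb\tilde\beta$, where $\tilde\beta$ is the regression coefficient of $sx_{k+1}$ on $Z$.

Take $J$ from Section C.3 at $\omega=1/2$, and let $\bar J$ omit its last row and column. Then $\tilde\beta=J_{k,k+1}\bar J^{-1}\hat u_k$, so $|\tilde\beta|\le1$. For odd $k$, the cofactor formula gives $\tilde\beta_0\le-(\alpha/32)^{k+1}$.

Under $G_1$, the coordinate $x_0$ is an independent standard normal, so $e_0^\top\Sigma_1\tilde\beta=\tilde\beta_0$. The normal equations and $\mathbb Ex_0x_{k+1}=0$ then give $e_0^\top\Sigma_0\tilde\beta=-\tilde\beta_0$. Consequently, $\langle\beta,Z\rangle$ is an equal mixture of centered Gaussians with variances
$$v_0-2sb\tilde\beta_0\quad\text{and}\quad v_1+2sb\tilde\beta_0,$$
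where $v_0,v_1$ do not depend on $s$, and $v_0-v_1\ge\rho_0^2-2b^2\ge c$.

Both variances lie in $[1/3,3]$. The minimizer of $\Psi_s(a)=\mathbb Ee^{a(\langle\beta,Z\rangle-b)}$ therefore lies in $[b/3,3b]$, and the conditions of Definition 2 hold for small $b$. On that interval,
$$\Psi_+(a)-\Psi_-(a)=e^{-ab}\big(e^{a^2v_0/2}-e^{a^2v_1/2}\big)\sinh\big(a^2b|\tilde\beta_0|\big)\ge c_1^k$$
for a constant $c_1\in(0,1)$. Both minima are at most one, so the two stabilities differ by at least $c_1^k$, with a sign independent of $u$. They also lie in $[0,3b^2]\subset[0,1]$. Lemma 9, applied as in Section C.3 with $q=d$, completes the proof. $\square$
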